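\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{amsthm,thmtools}
\usepackage{enumitem}
\setlist[itemize]{noitemsep}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\begin{frontmatter}
\title{A Short Proof that Quickswap is Throughput-Optimal for One-or-All Multiserver Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A \emph{multiserver job} holds several servers at once. When jobs cannot be preempted, a scheduler must let servers stand idle to make room for a large job, and the lost capacity can destabilize the system. Chen et al.\ introduced the policy Most Servers First with Quickswap (MSFQ). They proved that it is throughput-optimal, for every value of its threshold, when each job needs either one server or all servers, arrivals are Poisson, and service durations are exponential. Their proof builds a phase-dependent Lyapunov function and checks its drift case by case.

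We give a short proof of the same theorem. A job stays for at most two cycles of the policy, so the expected time for which it sees an idle server is bounded, however long the queues are. This observation and one drift calculation for the squared workload give both positive recurrence and an explicit bound on mean response time.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Many jobs in a computing cluster occupy several servers at the same time and are too expensive to interrupt. Before starting a large job, the scheduler has to wait for smaller ones to finish, and the servers they release do nothing in the meantime. The first question about a scheduling policy is whether this waste reduces the load that the system can carry. A policy for which it does not is called \emph{throughput-optimal}.

Chen, Anggraito, Olliaro, Marin, Ajmone Marsan, Berg and Grosof~\cite{chen} study this question in the \emph{one-or-all} system. There are $k$ servers, each job needs either $1$ or $k$ of them, arrivals are Poisson, and service durations are exponential. Their policy, \emph{Most Servers First with Quickswap} (MSFQ), alternates between the two classes. It stops admitting $1$-server jobs once at most $\ell$ of them remain. Their main stability result \cite[Theorem~1]{chen} is that MSFQ is throughput-optimal for every $0\le\ell<k$. \emph{This paper gives a simpler proof of that theorem.}

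\subsection{Prior Approaches}

The natural quantity to track is the workload $W$. At loads below $1$, it drifts downward while all servers are busy, but it may drift upward while some are idle, and this happens in infinitely many states.

The proof in \cite[Appendix~A]{chen} repairs the drift state by state. It adds two phase-dependent corrections to $W$, one linear in the number of $k$-server jobs and one exponential in the number of $1$-server jobs in service. It then chooses the constants and a finite exceptional set, and verifies the Foster--Lyapunov condition separately inside the four phases and at the transitions between them. The conclusion is positive recurrence, which \cite{chen} treats as equivalent to finite mean response time.

\subsection{A New Approach: Charging Idle Time to Jobs}

We use $W^2$, with no corrections. The only troublesome term in its drift is bounded by $2IW$, where $I$ indicates that some server is idle. This term is unbounded as a function of the state, but its integral over time is a sum over jobs: each job contributes its work multiplied by the time for which it sees an idle server.

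That time is easy to bound. Whenever a job sees an idle server, a short gap in the arrivals has a fixed positive chance of ending the current cycle of the policy. Once two cycles have ended, the job has left.

\subsection{Contributions}

All results concern the one-or-all system with Poisson arrivals and exponential service durations.
\begin{itemize}
\item In Section~\ref{sec:idle}, we bound the expected idle time that a job sees under MSFQ, uniformly over the threshold and the state in which the job arrives, provided that the $1$-server jobs alone do not overload the system.
\item In Section~\ref{sec:optimal}, we deduce that MSFQ is positive recurrent at every load below $1$. The same inequality bounds the mean response time, so its finiteness needs no separate argument. We also write out the converse, which is sketched in~\cite{chen}.
\end{itemize}
The approximate response time formulas of \cite{chen} are a separate result, which we neither use nor reprove.

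\section{Related Work}

The tools we use are classical. Our contribution is to combine them so that the phase-by-phase drift analysis is no longer needed.

\subsection{Multiserver Job Scheduling in Theory}

We know of no proof of the theorem other than that of Chen et al.~\cite{chen}. The workload $W$, the observation that capacity is wasted only while switching classes, and the resource-pooling idea for the converse all appear there. Hong and Wang~\cite{hongwang} bound the mean workload under policies that leave only a small number of servers idle while jobs wait. MSFQ is not such a policy, since it can leave $k-1$ servers idle with an arbitrarily long queue. Later work treats other models, including continuous resource requirements~\cite{yao} and a one-or-all system with an unlimited supply of $1$-server jobs~\cite{wang}.

\subsection{Polling Systems and Work Decomposition}

As noted in \cite{chen}, MSFQ resembles a polling system with switchover times. Under exhaustive service, such systems are known to be stable at loads below $1$; see, for example, Foss and Last~\cite{foss}. That a customer is served within two cycles is a familiar feature of cyclic polling with gated or exhaustive service.

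The work present during idle periods is the key term in the work decomposition of Boxma and Groenendijk~\cite{boxma} and in its multiserver versions~\cite{scully,hongscully}. Our drift calculation is a finite-horizon form of these steady-state laws, averaged over time in the standard way~\cite{meyn}, so it does not presuppose stability. Rewriting a time integral as a sum over jobs is the idea behind Little's law and its generalization $H=\lambda G$~\cite{heyman}.

\section{Model}

\subsection{Multiserver Jobs}

We use the one-or-all model of \cite{chen}. There are $k\ge2$ servers and two classes of jobs, $i\in\{1,k\}$, called \emph{light} and \emph{heavy}. Class-$i$ jobs arrive in a Poisson process of rate $\lambda_i$, where $\lambda=\lambda_1+\lambda_k>0$. Once started, a class-$i$ job holds $i$ servers, without interruption, for an exponential time of rate $\mu_i>0$. The arrival processes and service durations are mutually independent, and the scheduler does not know durations in advance.

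Let $n_i$ be the number of class-$i$ jobs in the system and $u_i$ the number in service. Together with an internal state $z$ of the policy, these form a continuous-time Markov chain. The system starts empty, and the state space consists of the states reachable from there. The \emph{history} at time $t$ is the path of the system up to and including $t$.

\subsection{Stability Region}

Let $\E[T]$ denote the long-run mean response time, where a job's response time runs from its arrival to its completion. A policy is \emph{stable} if $\E[T]<\infty$. It is \emph{throughput-optimal} if it is stable at all arrival rates at which some policy is stable. Stability may also be defined as positive recurrence of the chain, and we prove the theorem under both definitions.

\subsection{General Notation}

The \emph{work} of a class-$i$ job is $w_i=i/(k\mu_i)$, and we put $w=\max(w_1,w_k)$. The load, the workload and the fraction of busy servers are
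\[
\rho=\sum_i\lambda_iw_i=\frac{\lambda_1}{k\mu_1}+\frac{\lambda_k}{\mu_k},
\qquad
W=\sum_i n_iw_i,
\qquad
U=\sum_i u_i\mu_iw_i=\frac{u_1}{k}+u_k .
\]
Let $I$ be the indicator that at least one server is idle, so that $1-I\le U\le1$.

\section{The MSFQ Policy}

MSFQ with threshold $\ell\in\{0,\dots,k-1\}$ repeats a \emph{cycle} of four phases \cite[Section~4.2]{chen}. Its internal state $z$ is the current phase.
\begin{itemize}
\item Phase 1: Heavy jobs run one after another. The phase ends when $n_k=0$.
\item Phase 2: Light jobs take any free servers. The phase ends when $n_1<k$.
\item Phase 3: Light jobs continue to take any free servers. The phase ends when $n_1\le\ell$.
\item Phase 4: No job is started. The phase ends when $u_1=0$.
\end{itemize}
A phase may take zero time, but the light jobs present at the start of phase 2 take the free servers even then. If a cycle ends with the system empty, the next cycle begins at the next arrival. Thus, as in \cite{chen}, some job is in service whenever the system is nonempty. The choice $\ell=0$ gives the Most Servers First policy.

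Two facts follow from the definition.
\begin{enumerate}[label=(\Alph*)]
\item \emph{A job leaves by the end of the cycle after the one in which it arrives.} Indeed, a cycle completes every job present at its start. Phase 1 clears the heavy jobs, and at the start of phase 4 every light job in the system is in service, because $n_1\le\ell<k$.
\item \emph{If the system is nonempty and a server is idle, then the jobs in service are light. If they all finish before another light job arrives, the cycle ends.} Indeed, the policy is either in phase 4, or in phase 3 with no light job waiting.
\end{enumerate}
We will not need to refer to the individual phases again in the proof.

\section{Analysis of the MSFQ Policy}

Our goal is the following theorem, which is Theorem~1 of \cite{chen}.

\begin{restatable}[MSFQ Throughput-Optimality]{theorem}{mainthm}
\label{thm:main}
For every threshold $0\le\ell<k$, MSFQ is throughput-optimal in the one-or-all system with Poisson arrivals and exponential service durations. It is stable exactly when $\rho<1$.
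\end{restatable}

We first bound the idle time seen by one job, and then sum this bound over all jobs. Besides Dynkin's formula, Little's law and the central limit theorem, we use only the following textbook result.

\begin{remark}[Convergence of Markov chains]
\label{rem:limit}
Consider an irreducible continuous-time Markov chain with countably many states and bounded jump rates. If it is positive recurrent, its distribution at time $t$ converges to the stationary distribution. Otherwise, the probability of each state tends to $0$. See \cite[Section~II.4]{asmussen}.
\end{remark}

\subsection{Idle Time Seen by a Job}
\label{sec:idle}

For a tagged job, let $D$ be the total time for which it is in the system while at least one server is idle.

\begin{lemma}
\label{lem:idle}
Under MSFQ with $\lambda_1\le k\mu_1$, the expectation of $D$ given the history at the tagged job's arrival is at most $d:=2\cdot4^k/\mu_1$.
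\end{lemma}

\begin{proof}
We cover the time counted by $D$ with disjoint intervals of length $\tau=(\ln2)/\mu_1$, called \emph{trials}. A trial starts whenever the tagged job is present, some server is idle, and no trial is running. If there are $M$ trials in all, then $D\le\tau M$.

A trial \emph{succeeds} if no light job arrives during it and all the jobs in service at its start finish during it. By (B) these jobs are light. There are fewer than $k$ of them, and by memorylessness each finishes in time with probability $1/2$, independently. Given the history at its start, a trial therefore succeeds with probability at least $e^{-\lambda_1\tau}2^{-k}\ge4^{-k}$.

By (B), a cycle ends during every successful trial. By (A), at most two trials can therefore succeed. Hence, conditionally on the history at the job's arrival,
\[
2\ \ge\ \sum_{m\ge1}\Prob(M\ge m\text{ and trial $m$ succeeds})\ \ge\ 4^{-k}\sum_{m\ge1}\Prob(M\ge m)\ =\ 4^{-k}\,\E[M].
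\]
It follows that $\E[D]\le2\cdot4^k\tau\le d$.
\end{proof}

\subsection{Throughput-optimality of MSFQ}
\label{sec:optimal}

We first show that $\rho<1$ is sufficient for stability.

\begin{theorem}
\label{thm:stable}
If $\rho<1$, then the one-or-all system under MSFQ is positive recurrent for every $0\le\ell<k$, and
\[
\E[T]\le\frac{w+\rho d}{\lambda(1-\rho)\min(w_1,w_k)}<\infty .
\]
\end{theorem}

\begin{proof}
The workload increases by $w_i$ at rate $\lambda_i$ and decreases by $w_i$ at rate $u_i\mu_i$. Writing $G$ for the generator of the chain, we have in every state
\[
G(W^2)=2(\rho-U)W+\sum_i(\lambda_i+u_i\mu_i)w_i^2\ \le\ -2(1-\rho)W+2IW+2w,
\]
because $U\ge1-I$ and the sum is at most $(\rho+U)w\le2w$. Dynkin's formula applies, since the jump rates are bounded and $W(t)$ is at most $w$ times the Poisson number of arrivals by time $t$. As $W(0)=0$ and $W(t)^2\ge0$, it gives
\begin{equation}
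\label{eq:drift}
(1-\rho)\int_0^t\E[W(s)]\,ds\ \le\ wt+\E\int_0^tI(s)W(s)\,ds .
\end{equation}

Now $W(s)$ is the total work of the jobs present at time $s$. So the last integral is a sum over the jobs that arrive by time $t$, to which a class-$i$ job contributes at most $w_i$ times its own $D$. Conditioning each term on the history at that job's arrival, Lemma~\ref{lem:idle} bounds the expected sum by $\sum_i\lambda_it\,w_id=\rho td$. Thus \eqref{eq:drift} becomes
\begin{equation}
\label{eq:average}
\frac1t\int_0^t\E[W(s)]\,ds\ \le\ \frac{w+\rho d}{1-\rho}\qquad\text{for all }t>0 .
\end{equation}

The chain is irreducible, since from any state there is a positive probability that it empties before the next arrival. Only finitely many states have $W$ below any given level. If the chain were not positive recurrent, Remark~\ref{rem:limit} would therefore give $\E[W(t)]\to\infty$, contradicting \eqref{eq:average}. So it is positive recurrent. By Remark~\ref{rem:limit} and Fatou's lemma, the stationary mean $\E[W]$ is at most $\liminf_t\E[W(t)]$, and hence at most the right side of \eqref{eq:average}. Finally, Little's law gives $\lambda\E[T]=\E[n_1+n_k]\le\E[W]/\min(w_1,w_k)$.
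\end{proof}

For the converse we use the resource-pooling comparison suggested in \cite{chen}. The central limit theorem takes care of the critical case $\rho=1$.

\begin{theorem}
\label{thm:unstable}
If $\rho\ge1$, then under every policy the one-or-all system has $\E[T]=\infty$ and is not positive recurrent.
\end{theorem}

\begin{proof}
Give a class-$i$ job with remaining duration $s$ the \emph{volume} $is/k$. Let $A(t)$ be the volume that has arrived by time $t$, and $R(t)$ the volume that remains. Volume is removed at rate $U\le1$, so $R(t)\ge A(t)-t\ge A(t)-\rho t$. The process $A$ is compound Poisson with mean $\rho t$ and finite positive variance. By the central limit theorem, there is a $\delta>0$ such that $\Prob(R(t)>\sqrt t)\ge\delta$ for all large $t$.

By memorylessness, the expectation of $R(t)$ given the history at time $t$ is $W(t)$. Markov's inequality, applied conditionally, gives for large $t$
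\[
\delta\ \le\ \Prob\big(R(t)>\sqrt t\big)\ \le\ \Prob\big(W(t)>t^{1/4}\big)+t^{-1/4}.
\]
So $W(t)$ has no limiting distribution, which rules out positive recurrence, and $\E[W(t)]\to\infty$. The response times of the jobs that arrive by time $t$ add up to at least $\int_0^tW(s)\,ds/w$. Taking expectations and dividing by $\lambda t$ shows that $\E[T]=\infty$.
\end{proof}

Theorems~\ref{thm:stable} and~\ref{thm:unstable} together prove the main theorem.

\mainthm*

\begin{remark}
The constant $d$ was chosen to keep the proof short. For the threshold $\ell=k-1$ recommended in \cite{chen}, a much smaller one is immediate. Phase 3 then takes zero time, so a job sees idle servers only in phase 4. What remains of that phase is always the maximum of fewer than $k$ independent exponentials of rate $\mu_1$, which has mean at most $(1+\ln k)/\mu_1$. By (A), Lemma~\ref{lem:idle} and Theorem~\ref{thm:stable} hold for this threshold with $d=2(1+\ln k)/\mu_1$.
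\end{remark}

\section{Conclusion}

In the one-or-all system with Poisson arrivals and exponential service durations, the throughput-optimality of MSFQ rests on two properties of the policy. Every job leaves within two cycles, and a cycle has a fixed chance of ending soon whenever a server is idle. Accounting for idle time job by job turns these properties into a bound on the mean workload at every load below $1$. That one bound gives positive recurrence and finite mean response time for all thresholds.

\begin{thebibliography}{99}

\bibitem{asmussen}
S.~Asmussen.
\newblock \emph{Applied Probability and Queues}, 2nd ed.
\newblock Springer, 2003.

\bibitem{boxma}
O.~J. Boxma and W.~P. Groenendijk.
\newblock Pseudo-conservation laws in cyclic-service systems.
\newblock \emph{Journal of Applied Probability} 24 (1987), 949--964.

\bibitem{chen}
Z.~Chen, A.~Anggraito, D.~Olliaro, A.~Marin, M.~Ajmone Marsan, B.~Berg, and I.~Grosof.
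\newblock Improving nonpreemptive multiserver job scheduling with Quickswap.
\newblock arXiv:2509.01893, 2025.

\bibitem{foss}
S.~Foss and G.~Last.
\newblock Stability of polling systems with exhaustive service policies and state-dependent routing.
\newblock \emph{Annals of Applied Probability} 6 (1996), 116--137.

\bibitem{heyman}
D.~P. Heyman and S.~Stidham, Jr.
\newblock The relation between customer and time averages in queues.
\newblock \emph{Operations Research} 28 (1980), 983--994.

\bibitem{hongscully}
Y.~Hong and Z.~Scully.
\newblock Performance of the Gittins policy in the G/G/1 and G/G/$k$, with and without setup times.
\newblock arXiv:2304.13231, 2023.

\bibitem{hongwang}
Y.~Hong and W.~Wang.
\newblock Sharp waiting-time bounds for multiserver jobs.
\newblock \emph{Stochastic Systems} 14 (2024), 455--478.

\bibitem{meyn}
S.~P. Meyn and R.~L. Tweedie.
\newblock Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes.
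\newblock \emph{Advances in Applied Probability} 25 (1993), 518--548.

\bibitem{scully}
Z.~Scully, I.~Grosof, and M.~Harchol-Balter.
\newblock The Gittins policy is nearly optimal in the M/G/$k$ under extremely general conditions.
\newblock \emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems} 4, 3 (2020).

\bibitem{wang}
Z.~Wang and I.~Grosof.
\newblock Pareto-optimal scheduling in the half-batch multiserver-job model.
\newblock arXiv:2607.08999, 2026.

\bibitem{yao}
H.~Yao, W.~Kowalik, and I.~Grosof.
\newblock Throughput-optimal multiresource-job scheduling with continuous requirement distribution.
\newblock arXiv:2605.21715, 2026.

\end{thebibliography}

\end{document}
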